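# Sharp Memory Requirements of Closure Models with Polynomial Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The closure of a reduced model is commonly sought as a function of finitely many time delays. Pan and Duraisamy proved that $m-1$ delays give an exact closure when the $m$ unresolved variables enter linearly with constant coefficients. In this work, the unresolved variables may enter through polynomials of any degree $d$, whose coefficients are arbitrary Borel functions of the resolved variables. For $d\ge2$ and every invariant probability measure, a closure with $p$ delays is shown to be exact outside an event of probability at most $6(\log_2 d)(p+2)^{-1/m}$. No genericity, observability, stability or mixing is assumed. The bound is optimal in both $p$ and $d$, and the same law governs the mean squared error for bounded resolved states. For $d=1$, the worst failure probability is exactly $\min\{1,m/(p+2)\}$. For polynomial systems, explicit memory lengths are also given at which a rational closure is exact almost everywhere. These equal $m-1$ when $d=1$.

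## 1. Introduction

Reduced models of fluid flows and other multiscale systems retain $Q$ out of $N$ degrees of freedom. The discarded variables continue to act on the retained ones, and the Mori–Zwanzig formalism expresses this action through the entire resolved history [2]. A model inferred from data, on the other hand, can use only a finite number of delays. It is thus important to know how many delays are required.

Pan and Duraisamy [1] answered this question for systems with *dual linear closure*, in which the unresolved variables appear linearly and with constant coefficients. They showed that $N-Q-1$ delays suffice, whatever the nonlinearity in the resolved variables, and gave a rank test for the minimal number. Their hypothesis excludes every product that involves an unresolved variable. It therefore excludes the Van der Pol, Lorenz and Burgers examples of the same paper.

Nonlinear coupling has been approached under several kinds of assumptions. Embedding theorems [3, 4], together with their versions for a fixed observable [5] and for almost sure prediction [6], require a perturbation of the observable or of the dynamics. They give no guarantee for a prescribed system with a prescribed partition. Liu and Xiu [7] obtain finite-memory approximations in continuous time under a hypothesis of diminishing ambiguity, and leave verifiable conditions for it to future work. Sharan et al. [8] show that a short window suffices when the mutual information between past and future is bounded. For deterministic systems with continuous states, that quantity can be infinite.

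Algebraic methods apply when the system is polynomial in all of its variables. Finiteness of the memory then follows from the Hilbert basis theorem, as in Sontag [9], with a length that depends on the system. For symbolic initial conditions and one observed coordinate, Clemente et al. [10] obtain a rational recursion of depth $N+N^3\log(ND)$ for rational maps of total degree $D$. Unlike the bound of [1], these results depend on the complexity of the resolved dynamics.

The aim of this work is to determine the memory under polynomial coupling while leaving the resolved dynamics arbitrary, as in [1]. The main result, Theorem 5.1, shows that for fixed $N-Q$ and degree $d\ge2$, the number of delays required for exactness with probability $1-\varepsilon$ is, in the worst case, of order

$$\left(\frac{\log d}{\varepsilon}\right)^{N-Q}.$$

A second result, Theorem 5.5, gives closures that are exact almost everywhere. For polynomial maps whose Jacobian determinant is not identically zero, it replaces the cubic bound of [10] by one that is quadratic in $N-Q$ and independent of the resolved dynamics.

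Three tools are borrowed: weighted voting from mistake-bound learning [11, 12], checkpointing from reverse-mode automatic differentiation [13], and the chain of fields used in [10].

The closure problem is stated in section 2 and reduced to sequential prediction in section 3. Linear coupling with variable coefficients is examined in section 4. The main theorem and the upper bounds are presented in section 5, and the matching non-linear examples in section 6. Section 7 concludes.

## 2. Description of the closure problem

Let $x=(\hat x,\tilde x)\in\mathbb R^Q\times\mathbb R^m$, where $\hat x$ is resolved, $\tilde x$ is unresolved, $Q\ge1$ and $m=N-Q\ge1$. Fix $\Delta t>0$. As in [1], consider the forward discretization

$$x^{n+1}=\Phi(x^n)=x^n+\Delta t\,F(x^n),\qquad F=(\hat F,\tilde F).\tag{2.1}$$

Every map $\Phi$ can be written in this form. With the closure term $\delta=\hat F(\hat x,\tilde x)-\hat F(\hat x,0)$, the resolved equation reads

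$$\hat x^{n+1}=\hat x^n+\Delta t\,\big(\hat F(\hat x^n,0)+\delta^n\big).\tag{2.2}$$

A *closure with $p$ delays* is a Borel function $G$ intended to satisfy

$$\frac{\delta^{n+1}-\delta^n}{\Delta t}=G(\hat x^n,\dots,\hat x^{n-p},\delta^n,\dots,\delta^{n-p}).\tag{2.3}$$

The theorem of [1] states that (2.3) can be satisfied on all trajectories with $p=m-1$, provided $F(\hat x,\tilde x)=F(\hat x,0)+A\tilde x$ for a constant matrix $A$.

**Definition 2.1 (System with polynomial closure).** The system (2.1) has *polynomial closure of degree $d$*, where $d\ge1$, if $F$ is a polynomial of degree at most $d$ in $\tilde x$ whose coefficients are Borel functions of $\hat x$.

The same property then holds for $\Phi$. Throughout, $\lambda=\log_2d$.

**Definition 2.2 (Failure probability).** Let $\mu$ be a $\Phi$-invariant Borel probability measure, and let $x^0$ have law $\mu$. The *failure probability* $\varepsilon_p(\Phi,\mu)$ is the infimum over $G$ of the probability that (2.3) fails at a given step $n\ge p$. Its supremum over all systems with polynomial closure of degree $d$, and all their invariant probability measures, is denoted by $\mathcal E_p(N,Q,d)$.

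By invariance, the choice of $n$ is immaterial. The closure may depend on $\mu$, as it does when it is inferred from data.

## 3. Framework of sequential prediction

### 3.1. Interpretation of the time delays

By (2.2), the arguments of $G$ carry the same information as $\hat x^{n-p},\dots,\hat x^{n+1}$. Given these, the left side of (2.3) and $\hat x^{n+2}$ determine each other. Define

$$\eta_t=\inf_{g\ \mathrm{Borel}}\ \mathbb P\big[\hat x^t\ne g(\hat x^0,\dots,\hat x^{t-1})\big].$$

Then

$$\varepsilon_p=\eta_{p+2},\qquad \eta_1\ge\eta_2\ge\cdots.\tag{3.1}$$

The monotonicity follows from invariance, since the oldest observation can be ignored.

### 3.2. Definition of the prediction problem

**Definition 3.1 (Play and predictor).** Let $\mathbb K=\mathbb R$ or $\mathbb C$. A *play* consists of a point $u^0\in\mathbb K^m$ and polynomial maps

$$\Phi_t=(h_t,f_t):\mathbb K^m\to\mathbb K^Q\times\mathbb K^m,\qquad t=1,2,\dots,$$

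of degree at most $d$. Set $(y^t,u^t)=\Phi_t(u^{t-1})$. A *predictor* is a deterministic rule that guesses $y^t$ in round $t$ from $\Phi_1,\dots,\Phi_t$ and $y^1,\dots,y^{t-1}$. A guess different from $y^t$ is a *mistake*.

Every trajectory of (2.1) gives a real play, with $u^0=\tilde x^0$, $\Phi_t=\Phi(\hat x^{t-1},\cdot)$ and $y^t=\hat x^t$.

**Lemma 3.2.** *Suppose that some predictor makes at most $M$ mistakes in the first $T=p+2$ rounds of every real play. Then $\mathcal E_p(N,Q,d)\le M/T$.*

*Proof.* First, the predictor can be taken to be Borel. Consider the game of $T$ rounds in which an opponent chooses the coefficients of $\Phi_t$, the predictor guesses, and the opponent chooses any $y^t\in\mathbb R^Q$. The predictor wins if it makes at most $M$ mistakes, or if no $u^0\in\mathbb R^m$ produces the record. By hypothesis it has a winning strategy. By the Tarski–Seidenberg theorem, the winning condition and the sets of winning positions are semialgebraic. Semialgebraic choice [15, Chapter 6] then provides a semialgebraic, hence Borel, winning strategy.

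Along a trajectory, the guess of this strategy in round $t$ is a Borel function of $\hat x^0,\dots,\hat x^{t-1}$. It is therefore wrong with probability at least $\eta_t$. Taking expectations and using (3.1) gives $T\varepsilon_p\le\sum_{t=1}^T\eta_t\le M$. ∎

Averaging over window lengths in this way is a standard device; compare [8].

## 4. Results – Linear coupling

The following example shows that exactness at a fixed memory length can be lost as soon as the matrix $A$ depends on $\hat x$.

**Proposition 4.1.** $\mathcal E_p(N,Q,1)\ge\min\{1,m/(p+2)\}$.

*Proof.* It suffices to treat $Q=1$, since further resolved coordinates can be held at zero. Let $T=p+2$ and $m'=\min\{m,T\}$, and fix an integer $D\ge2$. Write $\hat x\in[D,D(T+1))$ uniquely as

$$\hat x=D\phi+r+\omega,\qquad \phi\in\{1,\dots,T\},\quad r\in\{0,\dots,D-1\},\quad \omega\in[0,1).$$

In one step, the phase $\phi$ advances cyclically and $\omega$ becomes $D\omega \bmod 1$. If the current phase satisfies $\phi\le m'$, then $r$ is replaced by $\tilde x_\phi$, and $\tilde x_\phi$ by $\lfloor D\omega\rfloor$. Otherwise $r$ is replaced by $0$. All other coordinates are unchanged. For $\hat x$ outside the above interval, let $\Phi$ be the identity. This map is affine in $\tilde x$.

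Let $(\xi_n)_{n\in\mathbb Z}$ be independent uniform digits in $\{0,\dots,D-1\}$. Take $\omega^n=\sum_{j\ge0}\xi_{n+j}D^{-j-1}$ and an independent uniform phase. Let each $\tilde x_i$ with $i\le m'$ hold the digit last written to it, and let the others be zero. This defines a stationary trajectory, hence an invariant measure.

With probability $m'/T$ one has $\phi^n\le m'$, and then $r^{n+1}=\xi_{n-T}$. The window $\hat x^{n-T+1},\dots,\hat x^n$ depends only on the phase and on digits other than $\xi_{n-T}$. Hence $\varepsilon_p\ge(1-1/D)\,m'/T$. Now let $D\to\infty$. ∎

## 5. Theoretical results

**Theorem 5.1 (Sharp memory law).** *Let $m=N-Q$ and $p\ge0$. Then*

$$\mathcal E_p(N,Q,1)=\min\Big\{1,\frac m{p+2}\Big\},$$

*and for every $d\ge2$,*

$$\frac1{16m}\min\Big\{1,\frac{\log_2d}{(p+2)^{1/m}}\Big\}\ \le\ \mathcal E_p(N,Q,d)\ \le\ 6\min\Big\{1,\frac{\log_2d}{(p+2)^{1/m}}\Big\}.\tag{5.1}$$

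*The lower bound in (5.1) already holds for a system that is polynomial in all variables, with the uniform measure on one periodic orbit.*

Thus, for $d\ge2$, the condition $p+2\ge(6\lambda/\varepsilon)^m$ always ensures a failure probability of at most $\varepsilon$. For $\varepsilon<1/(16m)$, the condition $p+2\ge(\lambda/(16m\varepsilon))^m$ is necessary for such a guarantee. The upper bounds are proved in this section, and the lower bound in (5.1) in section 6.

### 5.1. Counting mistakes

The following form of the Bézout inequality is used [14]. Let $C\subset\mathbb C^m$ be an irreducible variety, and let $\psi$ be a polynomial of degree at most $e$ that is not constant on $C$. Then the irreducible components $C'$ of $C\cap\{\psi=c\}$ have dimension $\dim C-1$ and satisfy $\sum\deg C'\le e\deg C$.

**Lemma 5.2.** *There is a predictor, for real and for complex plays, with the following property. Every play has rounds $t_1<\dots<t_r$, with $0\le r\le m$, such that the number $M(t)$ of mistakes in the first $t$ rounds satisfies*

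$$M(t)\le\sum_{i:\ t_i\le t}(1+\lambda t_i)\qquad\text{for all }t\ge0.\tag{5.2}$$

*Proof.* In round $t$ the predictor knows the map $\psi_t=h_t\circ f_{t-1}\circ\dots\circ f_1$. It has degree at most $d^t$, and $y^t=\psi_t(u^0)$.

The predictor keeps a finite list of entries $(C,w)$, where $C\subset\mathbb C^m$ is an irreducible variety and $w>0$ is a weight. Repetitions are allowed. Initially the only entry is $(\mathbb C^m,1)$.

An entry *votes* in round $t$ if $\psi_t$ is constant on $C$, and it votes for that constant. The predictor guesses a value that receives the largest total weight, or its real part in a real play. If no entry votes, it guesses $0$. Once $y^t$ is revealed, the list is updated as follows.

- A voting entry is kept if it voted for $y^t$, and is deleted otherwise.
- For a non-voting entry $(C,w)$, let $\psi_{t,j}$ be the first coordinate of $\psi_t$ that is not constant on $C$. The entry is replaced by the irreducible components $C'$ of $C\cap\{\psi_{t,j}=y^t_j\}$, with weights
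$$w'=w\,\frac{\deg C'}{2d^t\deg C}.$$

By the Bézout inequality, the replacements of a non-voting entry have total weight at most $w/2$. The total weight therefore never increases. In a round with a mistake, the entries that voted for $y^t$ carry at most half of the voting weight, because a different value received at least as much. In such a round the total weight is at least halved. After $t$ rounds it is thus at most $2^{-M(t)}$.

Now follow one entry that contains $u^0$. When it votes, it votes correctly and is kept. When it is replaced, one of its replacements contains $u^0$, and that one is followed. Each replacement lowers the dimension by one, so replacements occur in at most $m$ rounds $t_1<\dots<t_r$. The degree ratios telescope, and after round $t$ the followed entry $(C,w)$ has

$$w=\deg C\prod_{t_i\le t}(2d^{t_i})^{-1}\ \ge\ \prod_{t_i\le t}(2d^{t_i})^{-1}.$$

Since $w\le2^{-M(t)}$, inequality (5.2) follows. ∎

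For $d\ge2$, the right side of (5.2) can exceed $t$, because a late replacement is expensive. However, a very late replacement can only follow a period with few mistakes.

**Lemma 5.3.** *Let $\alpha>0$. If the predictor of Lemma 5.2 satisfies $M(s)\ge\alpha s$ for all $0\le s<t$, then*

$$M(t)\le B(\alpha):=(1+\lambda)\sum_{i=0}^{m-1}\Big(1+\frac\lambda\alpha\Big)^i.$$

*Proof.* Put $B_0=0$ and $B_i=\sum_{j\le i}(1+\lambda t_j)$. If $t_i\le t$, the hypothesis and (5.2) give

$$\alpha(t_i-1)\le M(t_i-1)\le B_{i-1}.$$

Therefore

$$B_i=B_{i-1}+1+\lambda t_i\le(1+\lambda/\alpha)B_{i-1}+1+\lambda .$$

There are at most $m$ such indices, so each of these $B_i$ is at most $B(\alpha)$. The claim follows from (5.2). ∎

The bound $B(\alpha)$ does not depend on $t$. This suggests discarding the history whenever the mistake rate has become small.

**Theorem 5.4 (Bound on every trajectory).** *For each $T\ge1$ there is a predictor whose number of mistakes in the first $T$ rounds of every play is at most $m$ if $d=1$, and at most $6\lambda T^{1-1/m}$ if $d\ge2$.*

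*Proof.* For $d=1$, this is (5.2) with $\lambda=0$. Let $d\ge2$, so that $\lambda\ge1$, and put $\rho=T^{1/m}$. If $\rho<2$, then $T\le2T^{1-1/m}$ and any predictor will do. Otherwise set $\alpha=\lambda/(\rho-1)$.

Run the predictor of Lemma 5.2 until the first round $s$ with $M(s)<\alpha s$. Then restart it, resetting its list, its round counter and its mistake counter, and continue in the same manner. This is legitimate because the remaining rounds form a play whose initial point is the current hidden state.

A completed block of $s$ rounds contains fewer than $\alpha s$ mistakes. The final, uncompleted block contains at most $B(\alpha)$ mistakes by Lemma 5.3. Since $1+\lambda/\alpha=\rho$ and $\rho-1\ge\rho/2$, the total is at most

$$\alpha T+B(\alpha)=\frac{\lambda T}{\rho-1}+(1+\lambda)\frac{T-1}{\rho-1}\le\frac{3\lambda T}{\rho-1}\le6\lambda T^{1-1/m}.\qquad∎$$

Theorem 5.4, Lemma 3.2 and the trivial bound $\mathcal E_p\le1$ prove both upper bounds in Theorem 5.1. Together with Proposition 4.1, they settle the case $d=1$.

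The memory bound of [1] is also recovered. Under dual linear closure, the difference of two trajectories with the same resolved history obeys a fixed linear recursion. Whether $\hat x^t$ is determined by $\hat x^0,\dots,\hat x^{t-1}$ thus depends only on $t$. By a time shift, determination at $t$ implies determination at $t+1$. The undetermined rounds therefore form an initial segment, and a suitable trajectory forces a mistake in each of them. By Theorem 5.4 there are at most $m$ such rounds, which is the statement $p\le m-1$.

### 5.2. Exact closure of polynomial systems

An invariant measure is *totally ergodic* if it is ergodic for every iterate of $\Phi$. Every mixing measure has this property, and it may be singular.

**Theorem 5.5.** *Let $F$ be polynomial in $x$, of degree at most $d$ in $\tilde x$ and of any degree in $\hat x$. In each of the following cases, a rational function $G$ satisfies (2.3) for all $n\ge p$ and almost every $x^0$.*

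*(a) The measure is Lebesgue measure, $\det D\Phi\not\equiv0$, and*

$$p=m-1+\Big\lfloor\frac{m(m+1)}2\,\lambda\Big\rfloor .$$

*(b) The measure is any totally ergodic invariant probability measure, and*

$$p=\Big\lfloor\sum_{i=1}^m(1+\lambda)^i\Big\rfloor-1 .$$

*For $d=1$, both values equal $N-Q-1$.*

*Proof.* Denote the measure by $\mu$.

*A zero–one law.* Every polynomial vanishes either almost everywhere or almost nowhere. This is clear in case (a). In case (b), choose an irreducible variety $W\subset\mathbb C^N$ of minimal dimension among those of positive measure. The Zariski closures $W_n$ of $\Phi^n(W)$ are irreducible and have dimension at most $\dim W$. By invariance, $\mu(W_n)\ge\mu(W)$, so their dimension equals $\dim W$. Distinct ones meet in sets of smaller dimension, which are null. Only finitely many of them can therefore be distinct, and $W_{a+b}=W_a$ for some $a\ge0$ and $b\ge1$. Then $\Phi^b(W_a)\subset W_a$, and ergodicity of $\Phi^b$ gives $\mu(W_a)=1$. Every proper subvariety of $W_a$ is null, which proves the claim.

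*The chain of fields.* Let $k\subset\mathbb R$ be the countable field generated by the coefficients of $\Phi$. Let $I\subset k[x]$ be the ideal of polynomials that vanish almost everywhere. It is prime by the zero–one law. Moreover, $g\circ\Phi\in I$ if and only if $g\in I$. This follows from the Jacobian condition in case (a), where $I=0$, and from invariance in case (b). Composition with $\Phi$ thus induces an endomorphism $\sigma$ of the fraction field $L$ of $k[x]/I$. Following [10], put

$$y^j=\sigma^j(\hat x),\qquad K_j=k(y^0,\dots,y^j)\subset L .$$

Applying $\sigma$ shows that if $K_{j+1}=K_j$, then $K_{j+2}=K_{j+1}$. Likewise, if $K_{j+1}/K_j$ is algebraic, then so is $K_{j+2}/K_{j+1}$.

Let $l\le\infty$ be the first index with $K_{l+1}=K_l$. If $l\le p+1$, then $y^{p+2}$ is a rational expression in $y^0,\dots,y^{p+1}$ whose denominators are nonzero in $L$. This identity and all its time shifts hold almost everywhere. By (2.2), they give a rational closure with $p$ delays. It remains to bound $l$.

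*Case (b).* Let $T\le l$ be an integer. Every $k$-embedding of $L$ into $\mathbb C$ sends $x$ to a complex initial state, and so defines a complex play. In this play, the guess of the predictor of Lemma 5.2 in round $t$ depends only on the restriction of the embedding to $K_{t-1}$.

For $t\le T$, the extension $K_t/K_{t-1}$ is a proper, finitely generated extension of countable fields of characteristic zero. Each embedding of $K_{t-1}$ into $\mathbb C$ therefore has at least two extensions to $K_t$, and these differ on $y^t$. Start from any $k$-embedding of $K_0$. In each round choose an extension that contradicts the guess, and finally extend to $L$. The resulting play has $M(t)=t$ for all $t\le T$. Lemma 5.3 gives $T\le B(1)$. Hence $l\le\sum_{i=1}^m(1+\lambda)^i$.

*Case (a).* Here $L=K_0(\tilde x)$ is purely transcendental of degree $m$ over $K_0$. Let $s$ be the first index for which $K_{s+1}/K_s$ is algebraic. Select a transcendence basis $z_1,\dots,z_r$ of $K_s/K_0$ greedily from the coordinates of $y^1,y^2,\dots,y^s$, and let $z_i$ be a coordinate of $y^{\tau_i}$. Each of these $s$ vectors contributes at least one element. Hence $s\le r\le m$ and $\tau_i\le i$.

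Composing the maps $\Phi(y^j,\cdot)$ as in Lemma 5.2 gives $z_i=g_i(\tilde x)$, where $g_i\in K_{\tau_i-1}[U_1,\dots,U_m]$ has degree at most $d^{\tau_i}$. In the space of differentials $\Omega_{L/K_0}$,

$$\mathrm dz_i-\nabla g_i(\tilde x)\cdot \mathrm d\tilde x\ \in\ \operatorname{span}_L\{\mathrm dz_j:j<i\},$$

because the coefficients of $g_i$ are algebraic over $K_0(z_1,\dots,z_{i-1})$. The $\mathrm dz_i$ are linearly independent, so the forms $\nabla g_i(\tilde x)\cdot\mathrm d\tilde x$ are independent and span the same subspace.

Choose a tuple $\tilde x'$ of $m-r$ coordinates of $\tilde x$ whose differentials complete these forms to a basis, and let $U'$ be the corresponding indeterminates. Then $(z,\tilde x')$ is a transcendence basis of $L/K_0$, and $\tilde x$ is a nonsingular solution of the square system

$$g_i(U)=z_i\quad(1\le i\le r),\qquad U'=\tilde x',$$

whose coefficients lie in $K_s(\tilde x')$. All conjugates of $\tilde x$ over this field are nonsingular solutions too. By Bézout's theorem,

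$$[L:K_s(\tilde x')]\le\prod_{i=1}^r d^{\tau_i}\le d^{m(m+1)/2}.$$

For $j\ge s$, the field $K_j$ is algebraic over $K_s$, so $\tilde x'$ is algebraically independent over $K_j$. Hence

$$[K_j:K_s]=[K_j(\tilde x'):K_s(\tilde x')]\le d^{m(m+1)/2}.$$

Each strict inclusion at least doubles this degree. Therefore $l\le m+\lambda m(m+1)/2$. ∎

The Jacobian condition in (a) holds for all but finitely many $\Delta t$, since $\det(\mathrm{Id}+\Delta t\,DF(0))$ is a nonzero polynomial in $\Delta t$.

As an example, the Lorenz system with $\hat x=x_1$ has $m=2$ and $d=1$. Theorem 5.5 gives a rational closure with $p=1$, which agrees with the memory length found by direct calculation in [1]. Galerkin truncations of the Burgers and incompressible Navier–Stokes equations have $d=2$. For any choice of resolved modes, part (a) gives a rational closure with $m-1+m(m+1)/2$ delays.

## 6. Results – Non-linear systems

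In this section, the lower bound in (5.1) is proved. The resolved variable is made to read an orbit of a chaotic map backwards in time. Each backward step reveals a sign that cannot be inferred from the preceding ones.

### 6.1. Problem description

Fix $d\ge2$ and $T=p+2$, and put

$$\ell=\lfloor\log_2d\rfloor,\qquad R=\lceil T^{1/m}\rceil,\qquad J=\ell R^{m-1}.$$

Let $q(v)=v^2-2$. For a word $b\in\{-1,1\}^J$, define

$$c_0=0,\qquad c_i=b_i\sqrt{2+c_{i-1}}\quad(1\le i\le J).$$

For $i\ge1$, the number $c_i$ lies in $(-2,2)\setminus\{0\}$, has sign $b_i$, and satisfies $q(c_i)=c_{i-1}$. In particular, $c_J$ determines $b$.

Let $g$ be the $\ell$-th iterate of $q$, which has degree $2^\ell\le d$. With $v_j=c_{\ell j}$, one has $g(v_j)=v_{j-1}$.

### 6.2. Reversal of the orbit

The unresolved coordinates are used as registers $u_1,\dots,u_m$. The following is a multilevel checkpointing schedule of the kind used in automatic differentiation [13].

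**Lemma 6.1.** *There is a program, independent of $b$, that consists of $R^{m-1}$ reports and at most $(m-1)R^m$ instructions of the forms $u_{i+1}\leftarrow u_i$ and $u_{i+1}\leftarrow g(u_{i+1})$. If it is started with $u_1=c_J$, then $u_m=v_j$ at the $j$-th report.*

*Proof.* Define procedures $\Pi_m,\dots,\Pi_1$ recursively. The procedure $\Pi_m$ is a single report. For $i<m$, the procedure $\Pi_i$ does the following for $r=1,\dots,R$:

1. copy $u_i$ to $u_{i+1}$;
2. apply $g$ to $u_{i+1}$ exactly $(R-r)R^{m-i-1}$ times;
3. call $\Pi_{i+1}$.

Note that $\Pi_i$ does not alter $u_1,\dots,u_i$. If it is started with $u_i=v_{a+R^{m-i}}$, its $r$-th call of $\Pi_{i+1}$ starts with $u_{i+1}=v_{a+rR^{m-i-1}}$. By downward induction, $\Pi_i$ reports $v_{a+1},\dots,v_{a+R^{m-i}}$ in this order.

The required program is $\Pi_1$. For $i<m$, the procedure $\Pi_i$ is called $R^{i-1}$ times, and each call uses at most $R\cdot R^{m-i}$ instructions of its own. The total is at most $(m-1)R^m$. ∎

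Replace the $j$-th report by $\ell$ *reading steps*. The $s$-th of them evaluates the $(\ell-s)$-th iterate of $q$ at $u_m$. This is a polynomial of degree at most $d$ in $u_m$, and its value is $c_{\ell(j-1)+s}$. The resulting program reads $c_1,\dots,c_J$ in order, and its length is

$$S\le(m-1)R^m+J .$$

### 6.3. Evaluation of the failure probability

*Proof of the lower bound in (5.1).* Again it suffices to take $Q=1$. The system runs in cycles of $P=T+S$ steps, with phases $\phi=0,\dots,P-1$. A cycle with word $b$ begins with $\tilde x=(c_J(b),0,\dots,0)$. It consists of $T-1$ idle steps, the $S$ steps of the program, and one reloading step.

The resolved variable encodes the phase and the prefix of $b$ that has been read so far. Assign distinct codes in $[0,1]$ to these finitely many pairs. Use $[2/3,1]$ when the prefix ends in $+1$, and $[0,1/3]$ otherwise. At each code $\hat x$, define $\Phi(\hat x,\cdot)$ as follows.

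- In an idle step or an instruction step, $\hat x$ moves to the code of the next phase with the same prefix. The registers are unchanged, or are updated by the instruction.
- In the step that reads $c_i$, the registers are unchanged. The prefix determines $c_{i-1}$, and hence the two distinct candidates $\pm\sqrt{2+c_{i-1}}$ for $c_i$. The new $\hat x$ is the affine function of the value read that sends each candidate to the code of the next phase with the correspondingly extended prefix.
- In the reloading step, the code determines the whole word $b$. Let $b'$ be its successor in a fixed cyclic ordering of $\{-1,1\}^J$. The registers become $(c_J(b'),0,\dots,0)$, and $\hat x$ becomes the code of phase $0$ with empty prefix.

Each of these maps has degree at most $d$ in $\tilde x$. Lagrange interpolation of their coefficients in $\hat x$ yields a map $\Phi$ that is polynomial in all variables and has degree at most $d$ in $\tilde x$. The states just described form one periodic orbit of length $2^JP$. Under the uniform measure on this orbit, the phase and the word are independent and uniform.

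A reading step starts at a phase $\phi\ge T-1$. The last $T$ resolved states then belong to the current cycle, and they carry exactly the information of the phase and the current prefix. Conditionally on them, the next sign is uniform. The next resolved state thus takes two values with equal probability, and any prediction fails with probability at least $1/2$. Reading steps have probability $J/P$, and $P\le mR^m+J$. Hence

$$\varepsilon_p\ \ge\ \frac J{2P}\ \ge\ \frac{\ell}{2(mR+\ell)}\ \ge\ \frac14\min\Big\{1,\frac\ell{mR}\Big\}\ \ge\ \frac1{16m}\min\Big\{1,\frac\lambda{T^{1/m}}\Big\},\tag{6.1}$$

where the last step uses $\ell\ge\lambda/2$ and $R\le2T^{1/m}$. This completes the proof of Theorem 5.1. ∎

### 6.4. Mean squared error and a single system

Closures are usually trained by least squares. By (2.2), the squared error in the predicted $\hat x^{n+2}$ is $\Delta t^4$ times the squared residual of (2.3). The same law holds for this error.

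**Corollary 6.2.** *Let $d\ge2$ and $\theta=\min\{1,\lambda(p+2)^{-1/m}\}$. Consider the systems and measures of Definition 2.2 for which $\|\hat x\|_2\le1$ almost surely. Over this class, the supremum of the least mean squared error in $\hat x^{n+2}$ attainable with $p$ delays lies between $\theta/(288m)$ and $24\theta$.*

*Proof.* Projecting a prediction onto the unit ball preserves exact predictions and makes the squared error at most $4$. The upper bound then follows from (5.1).

In the example of section 6.3, the two equally likely outcomes of a reading step are at least $1/3$ apart. The conditional mean squared error is therefore at least $1/36$, and the overall error is at least $J/(36P)$. Now apply (6.1). ∎

The example of section 6.3 depends on $p$. The exponent $1/m$ cannot be improved for a fixed system either.

**Corollary 6.3.** *For each $m$ there are a real-analytic system, quadratic in $\tilde x$, an invariant probability measure and a constant $c>0$ such that $\varepsilon_p\ge c\,p^{-1/m}(\log p)^{-2}$ for all $p\ge2$.*

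*Proof.* For each $j\ge1$, take the example with $d=2$ and $2^j$ delays, and translate its codes into $[2j,2j+1]$. The set of all codes has no accumulation point, so the coefficients can be interpolated by real entire functions. Give the $j$-th orbit the weight $6/(\pi^2j^2)$. For $j=\lceil\log_2p\rceil$, equations (3.1) and (6.1) give

$$\varepsilon_p\ge\varepsilon_{2^j}\ge\frac6{\pi^2j^2}\cdot\frac{(2^j+2)^{-1/m}}{16m}.\qquad∎$$

## 7. Conclusion

The finite-memory theorem of Pan and Duraisamy was extended from constant linear coupling to polynomial coupling of any degree, with arbitrary Borel dependence on the resolved variables. Three regimes arise. With constant linear coupling, the closure is exact after $N-Q-1$ delays. With variable linear coupling, the worst failure probability is $\min\{1,(N-Q)/(p+2)\}$. From degree two onwards, it is of order $\min\{1,(\log d)\,(p+2)^{-1/(N-Q)}\}$. For polynomial systems, rational closures that are exact almost everywhere were obtained, with memory lengths independent of the resolved dynamics.

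Some questions remain open. The two sides of (5.1) differ by the factor $96(N-Q)$, and the lengths in Theorem 5.5 are not claimed to be optimal for $d\ge2$. The results concern the existence of closures for discrete-time systems with exact observations. They do not address the cost of computing these closures or their sensitivity to noise.
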